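# On the complexity of $\mathcal H_2$ optimal state feedback for positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the design of a static state-feedback gain that makes a continuous-time system positive and stable and minimizes its squared $\mathcal H_2$ norm. The $\mathcal L_1$ and $\mathcal H_\infty$ versions of this problem have convex formulations. We show that the $\mathcal H_2$ version is intractable and determine how well it can be approximated. For plants with $p$ disturbances, a ratio of at most $\kappa$ between closed-loop time scales, and nonzero optimal cost, $\mathcal H_\infty$ design or a quadratic program comes within a factor $2p\kappa$ of the optimum. For every $\varepsilon>0$, every $p$, and every sufficiently large $\kappa$, attaining the factor $(p\kappa)^{1-\varepsilon}$ is NP-hard. We also prove that the exact problem is complete for the existential theory of the reals. Its sublevel sets can have exponentially many components, so no continuous change of variables makes it convex in general.

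## I. INTRODUCTION

Constraints on a feedback gain can make even stabilization NP-hard [1]. Positive systems [2] are a prominent exception. When the closed loop is required to be positive, stabilization and minimization of the induced $\mathcal L_1$ and $\mathcal L_\infty$ norms are linear programs [3]–[5], and $\mathcal H_\infty$ synthesis is a semidefinite program [6]. These results survive sparsity constraints on the gain.

The $\mathcal H_2$ norm is missing from this list. Dhingra, Colombino, and Jovanović [7], [8] prove that it is convex when the design variable acts on the diagonal of the dynamic matrix, and they name other linear operators as a direction for further work. In [9], posynomial parameterizations are handled by geometric programming. For state feedback under a positivity constraint, [10]–[12] give semidefinite programs that produce suboptimal gains and bounds on the optimal cost. To our knowledge, neither an exact convex formulation nor a hardness result was known.

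In this paper, we settle the complexity of this problem. Let $p$ be the number of disturbances, and let $\kappa$ bound the ratio between the slowest and fastest closed-loop time scales (Definition 2). Approximation factors refer to the squared norm.

1. If the optimal cost is nonzero, designs based only on the static gain attain the factor $2p\kappa$ (Proposition 4).
2. Unless P = NP, no polynomial-time algorithm attains $(p\kappa)^{1-\varepsilon}$, for any $p\ge1$ and $\kappa\ge\kappa_0(\varepsilon)$. This holds for a standard quadratic cost with diagonal weights (Theorem 7).
3. The exact problem is $\exists\mathbb R$-complete (Theorem 10). In general it has no continuous convex reparameterization, and this conclusion needs no complexity assumption (Corollary 11).

Thus, in the worst case and up to the $\varepsilon$ in the exponent, no efficient $\mathcal H_2$ method for positive systems improves on $\mathcal H_\infty$ design.

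The hardness results of [1] do not apply here because they concern stabilization. Closer in spirit are results on memoryless policies in Markov decision processes and games [13], [14], and on parametric Markov models [15]. As in those works, the difficulty is that a single memoryless decision must serve several purposes. Our reduction borrows the use of complementary subsets from the set cover reduction of [16]. Disconnected sets of gains obstruct convexity in other control problems as well [17], [18].

Section II formulates the problem. Section III contains the approximation guarantee and the hardness results. Section IV gives a small example, and Section V concludes.

### Notation

Inequalities between vectors or matrices are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. The vector of ones is $\mathbf 1$, and $\mathbf e_i$ is the $i$th unit vector. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The exponential density with mean $T$ is $f_T(t):=e^{-t/T}/T$, $t\ge0$. Inputs to algorithms are rational and encoded in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real feasibility of polynomial equations and inequalities. It contains NP.

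## II. PROBLEM FORMULATION

### A. Background material

*Definition 1:* The system $\dot x=-Mx+Bd$, $z=Cx$ is *positive* if $-M$ is Metzler, $B\ge0$, and $C\ge0$.

*Lemma 1 ([2], [4], [6]):* For a positive system, $e^{-Mt}\ge0$ for $t\ge0$. The matrix $-M$ is Hurwitz if and only if $M\xi>0$ for some $\xi>0$. In that case,
$$M^{-1}=\int_0^\infty e^{-Mt}dt,\qquad M^{-2}=\int_0^\infty t\,e^{-Mt}dt,$$
and the $\mathcal H_\infty$ norm equals $\|G\|_2$, where $G:=CM^{-1}B$ is the static gain.

The static gain determines the $\mathcal H_2$ norm only up to a time scale.

*Lemma 2:* Let a stable positive system satisfy $M_{ii}\le\beta$ for all $i$ and $M^{-2}\le\tau M^{-1}$. Then
$$\frac{4}{9\tau}\|G\|_F^2\;\le\;\int_0^\infty\|Ce^{-Mt}B\|_F^2\,dt\;\le\;\frac\beta2\|G\|_F^2 .$$

*Proof:* Let $g\ge0$ be an entry of $Ce^{-Mt}B$ and let $F(t):=\int_t^\infty g$, so that $F(0)$ is the corresponding entry of $G$.

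Since $\beta I-M\ge0$, the function $e^{\beta t}g(t)$ is nondecreasing. Hence $g\le\beta F$, and $\int g^2\le\beta\int gF=\beta F(0)^2/2$.

By Lemma 1, $\int tg\le\tau F(0)$. The Cauchy–Schwarz inequality then gives
$$2\tau F(0)\le\int_0^{3\tau}(3\tau-t)g(t)\,dt\le\Big(9\tau^3\int_0^\infty g^2\Big)^{1/2}.$$
Summing both bounds over the entries completes the proof. ■

### B. The $\mathcal H_2$ optimal control problem

We consider plants
$$\dot x=Ax+B_1d+B_2u,\qquad z=Cx+Du,\tag{1}$$
with $B_1\ge0$, state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, disturbance $d\in\mathbb R^p$, and output $z\in\mathbb R^q$. For the feedback $u=Kx$, the set of *admissible* gains is
$$\mathcal K:=\{K: A+B_2K\text{ is Metzler and Hurwitz},\ C+DK\ge0\}.$$
We assume that $\mathcal K\neq\emptyset$. No sparsity pattern or bound is imposed on $K$. With $M:=-(A+B_2K)$, the problem is
$$\underset{K\in\mathcal K}{\text{minimize}}\quad J_2(K):=\int_0^\infty\|(C+DK)e^{-Mt}B_1\|_F^2\,dt.\tag{2}$$
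We denote the infimum by $J_2^\star$, the closed-loop static gain by $G(K)$, and the $\mathcal H_\infty$ norm by $J_\infty(K)=\|G(K)\|_2$. For a given $K$, a Lyapunov equation yields $J_2(K)$ exactly in polynomial time.

*Definition 2:* For $K\in\mathcal K$, let $\beta(K):=\max_iM_{ii}$, and let $\tau(K)$ be the least $\tau$ with $M^{-2}\le\tau M^{-1}$. The plant has *time-scale ratio at most* $\kappa$ if $\beta(K)\tau(K')\le\kappa$ for all $K,K'\in\mathcal K$.

Here $\beta(K)$ is the fastest local decay rate. By Lemma 1, $\tau(K)$ is the largest mean delay of a nonzero state-to-state impulse response.

*Remark 1:* Dynamic controllers do not lower $J_2^\star$ if the combined plant–controller system must be positive (cf. [19]). Deleting the controller states leaves a principal subsystem of a stable positive system. This subsystem is stable and its impulse response is entrywise no larger, so the feedthrough gain alone is admissible and no worse.

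### C. Flow networks

Our hard instances are acyclic flow networks in which the controller distributes the outflow of individual nodes.

*Definition 3:* A *network* is an ordered list of states, each obeying
$$T_i\dot x_i=-x_i+(\text{a linear combination of disturbances and earlier states}),$$
together with outputs that are linear combinations of states. The coefficients are called *weights*. Weights of disturbances are nonnegative constants. The other weights are affine in $\theta\in[0,1]^m$, and each $\theta_i$ occurs only in weights that multiply one state $x_{j(i)}$. The vector $\theta$ is *feasible* if all weights are nonnegative.

We abbreviate a state equation by $x_i\Leftarrow(\text{linear combination})$. The impulse response of a network is a sum over paths. Each path contributes the product of its weights times the convolution of the densities $f_{T_i}$ of its states.

The positivity constraint alone can force a full gain matrix to have this structure.

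*Lemma 3:* Consider a network with $n_0$ states, $m$ parameters, and all $T_i\ge1$. There is a plant (1) with $n_0+4m$ states whose admissible gains are exactly
$$K=\sum_i\theta_i\,\mathbf e_i\mathbf e_{j(i)}^T,\qquad\theta\text{ feasible},$$
and whose closed loop has the impulse response of the network. Moreover, $\beta(K)\le1$, and $\tau(K)$ is at most one plus the largest sum of time constants along a path.

*Proof:* Replace each product $\theta_ix_{j(i)}$ by a control input $u_i$. For each $i$, add two copies of each of the states
$$\dot\zeta=-\zeta+u_i,\qquad\dot\zeta'=-\zeta'+x_{j(i)}-u_i .$$
These states enter no other equation.

Fix a column $j$ of the closed-loop matrix. In each pair of copies, at least one row index differs from $j$. The Metzler condition on those rows gives $K_{ij}=0$ for $j\ne j(i)$ and $0\le K_{i,j(i)}\le1$. Thus $K$ has the stated form, and the remaining sign conditions say that $\theta$ is feasible.

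For every such $K$, the closed-loop matrix is triangular with diagonal entries $-1/T_i$ and $-1$, so it is Hurwitz. The bound on $\tau(K)$ holds because means add under convolution. ■

## III. OPTIMAL CONTROL

We first show what convex optimization achieves for (2). We then prove a matching lower bound and study the exact problem.

### A. Approximation by static gain design

*Proposition 4:* Let $\hat K\in\mathcal K$ minimize either (a) $J_\infty(K)$ or (b) $\|G(K)\mathbf 1\|_2$ over $\mathcal K$ to within a factor $4/3$. Then
$$J_2(\hat K)\le2p\,\beta(\hat K)\,\tau(K)\,J_2(K)\quad\text{for all }K\in\mathcal K.\tag{3}$$
If the time-scale ratio is at most $\kappa$ and $J_2^\star>0$, then a gain of type (b) can be computed in polynomial time, and it satisfies $J_2(\hat K)\le2p\kappa J_2^\star$.

*Proof:* A nonnegative matrix $G$ with $p$ columns satisfies
$$\|G\|_2^2\le\|G\|_F^2\le p\|G\|_2^2,\qquad\|G\|_F^2\le\|G\mathbf 1\|_2^2\le p\|G\|_F^2 .$$
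In both cases, therefore, $\|G(\hat K)\|_F^2\le\frac{16}9p\|G(K)\|_F^2$. Lemma 2 yields (3).

For the computation, we use the change of variables of [3]. Consider the convex quadratic program
$$\begin{aligned}\underset{\xi\ge0,\;Y}{\text{minimize}}\quad&\|C\xi+DY\mathbf 1\|_2^2\\ \text{subject to}\quad&A\,\mathrm{diag}(\xi)+B_2Y\text{ Metzler},\quad C\,\mathrm{diag}(\xi)+DY\ge0,\\&A\xi+B_2Y\mathbf 1+B_1\mathbf 1\le0 .\end{aligned}\tag{4}$$
Each $K\in\mathcal K$ gives the feasible point $\xi=M^{-1}B_1\mathbf 1$, $Y=K\,\mathrm{diag}(\xi)$, whose cost is $\|G(K)\mathbf 1\|_2^2$. An optimal pair $(\xi,Y)$ and the optimal value $\Gamma^2$ can be found exactly in polynomial time [20].

By linear programming, find also $(\xi^0,Y^0)$ that satisfies the first line of constraints together with $\xi^0\ge\mathbf 1$ and $A\xi^0+B_2Y^0\mathbf 1\le-\mathbf 1$. Such a pair exists: take any $K\in\mathcal K$, a large multiple $\xi^0$ of $M^{-1}\mathbf 1$, and $Y^0=K\,\mathrm{diag}(\xi^0)$. For $\eta>0$, put
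$$\hat\xi:=\xi+\eta\xi^0,\qquad\hat K:=(Y+\eta Y^0)\,\mathrm{diag}(\hat\xi)^{-1}.$$
This closed loop is positive and satisfies $M\hat\xi>B_1\mathbf 1$. By Lemma 1, $\hat K\in\mathcal K$ and $0\le G(\hat K)\mathbf 1\le(C+D\hat K)\hat\xi$. Hence
$$\|G(\hat K)\mathbf 1\|_2\le\Gamma+\eta\|C\xi^0+DY^0\mathbf 1\|_2 .$$

The function $\beta$ is bounded on $\mathcal K$, so $\Gamma=0$ would imply $J_2^\star=0$ by Lemma 2. Thus $\Gamma>0$, and an $\eta$ of polynomial bit length makes the right side at most $4\Gamma/3$. ■

### B. Hardness of approximation

A *label cover* instance consists of a bipartite graph $(\mathcal V,\mathcal E)$ without isolated vertices, an alphabet $\Sigma=\{1,\dots,\sigma\}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,w)$. A labeling $\ell:\mathcal V\to\Sigma$ satisfies $e$ if $\pi_e(\ell(v))=\ell(w)$.

*Lemma 5 ([21], [22]):* For every $\delta>0$ there is a $\sigma$ for which it is NP-hard to distinguish *yes instances*, where some labeling satisfies all edges, from *no instances*, where every labeling satisfies at most a fraction $\delta$ of them.

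Fix an integer $N\ge2$, set $\delta:=1/(4N^2)$, and take $\sigma$ from Lemma 5. Given an instance, let $\mu_v:=\deg(v)/(2|\mathcal E|)$. A *test* is a pair $(e,S)$ with $e=(v,w)\in\mathcal E$ and $S\subseteq\Sigma$. Its set of *options* is
$$\Lambda(e,S):=\{(v,a):\pi_e(a)\in S\}\cup\{(w,b):b\notin S\}.$$
This set is nonempty and has at most $2\sigma$ elements.

For $p\ge1$ and $R,T\ge1$, we build the following network. The index $l\in\{1,\dots,p\}$ denotes a disturbance channel, and $a$ ranges over $\Sigma$.
$$\begin{aligned}
c_{eSl}&\Leftarrow\frac{d_l}{2^\sigma|\mathcal E|},\qquad\qquad s_{v0}\Leftarrow\frac{\mu_v}{p}\sum_ld_l,\\
x_{val}&\Leftarrow s_{v,a-1}+\sum_{(e,S):\,(v,a)\in\Lambda(e,S)}\lambda_{eSl}(v,a)\,c_{eSl},\\
s_{va}&\Leftarrow\frac1p\sum_l(1+R\theta_{val})\,x_{val},\\
o_l&\Leftarrow\sum_{v,a}(1-\theta_{val})\,x_{val}+\sum_vs_{v\sigma}.
\end{aligned}\tag{5}$$
The states $s_{v0},\dots,s_{v\sigma}$ are *slow*, with time constant $T$. All other time constants equal $1$.

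The parameters are $\theta_{val}\in[0,1]$ and probability vectors $\lambda_{eSl}$ on $\Lambda(e,S)$. We write one coordinate of each $\lambda_{eSl}$ as one minus the sum of the others, so that feasibility enforces the simplex constraint. Each $\theta_{val}$ multiplies only $x_{val}$, and each $\lambda_{eSl}$ multiplies only $c_{eSl}$. A path contains at most $2\sigma+3$ states. Lemma 3 therefore gives a plant with
$$\beta(K)\le1,\qquad\tau(K)\le(2\sigma+4)T,\qquad n=O(p|\mathcal E|),\tag{6}$$
where the implied constant depends only on $\sigma$.

Setting $\theta_{val}=1$ represents giving the label $a$ to $v$. It blocks a fast route to the output but amplifies the slow chain of $v$. The tests penalize missing labels, and the chains penalize vertices with many labels. The next lemma makes this precise.

Let $g_{kl}$ be the impulse response from $d_l$ to $o_k$, and let $G_{kl}:=\int g_{kl}$.

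*Lemma 6:* For a yes instance, there is an admissible gain for which:

- each $g_{kl}$ is the convolution of $f_T$ with a nonnegative function of integral $G_{kl}\le4\sigma R/p$;
- the static gain from each $d_l$ to each state and each control is at most $4\sigma R$.

For a no instance, every admissible gain satisfies at least one of the following:

(i) $G_{kl}\ge\dfrac1{4p}\Big(\dfrac R{4\sigma}\Big)^N$ for all $k,l$;

(ii) $g_{ll}(t)\ge h_l\,t^2e^{-t}/2$ for numbers $h_l\ge0$ whose average is at least $2^{-\sigma-3}$.

*Proof:* Let $\ell$ satisfy all edges. Set $\theta_{val}=1$ if $a=\ell(v)$, and $\theta_{val}=0$ otherwise. Consider a test $(e,S)$ with $e=(v,w)$. If $\ell(w)\in S$, then $(v,\ell(v))$ is an option. If not, then $(w,\ell(w))$ is an option. Concentrate $\lambda_{eSl}$ on this option for every $l$.

The only paths from $d$ to $o$ that avoid the slow states have the form $d\to c\to x\to o$, and these now have weight zero. This proves the convolution property.

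Let $\nu_v$ be the fraction of tests routed to $v$, and apply the constant input $d=\mathbf e_l$. In steady state,
$$s_{va}=\frac{\mu_v}p\ \text{ for }0\le a<\ell(v),\qquad s_{va}=\frac{(1+R)(\mu_v+\nu_v)}p\ \text{ for }a\ge\ell(v).$$
Also, $x_{vak}=s_{v,a-1}$ for $a\ne\ell(v)$, and $x_{vak}\le2$ for $a=\ell(v)$. Each vertex contributes at most $\sigma$ nonzero terms to $o_k$. Since $\sum_v(\mu_v+\nu_v)=2$,
$$G_{kl}\le2\sigma(1+R)/p\le4\sigma R/p.$$
All states of (5) are thus at most $4\sigma R$. Each control, and each state added in Lemma 3, is bounded by a state of (5).

Now take a no instance and any admissible gain. Define
$$\bar\theta_{va}:=\frac1p\sum_l\theta_{val},\qquad L(v):=\Big\{a:\bar\theta_{va}\ge\frac1{4\sigma}\Big\}.$$
Call $v$ *heavy* if $|L(v)|\ge N$. The paths that traverse an entire slow chain give
$$G_{kl}\ge\sum_v\frac{\mu_v}p\prod_{a\in\Sigma}(1+R\bar\theta_{va}).$$
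Hence (i) holds if the heavy vertices have $\mu$-mass at least $1/4$.

Otherwise, fewer than half of the edges have a heavy endpoint. Call $e=(v,w)$ *consistent* if $\pi_e(L(v))\cap L(w)\ne\emptyset$. Label each vertex independently and uniformly from $L(v)$, or arbitrarily if $L(v)$ is empty. A consistent edge without a heavy endpoint is satisfied with probability at least $1/N^2$. Such edges therefore form a fraction at most $\delta N^2=1/4$. It follows that at least a quarter of all edges are inconsistent.

For an inconsistent edge $e=(v,w)$, take $S=L(w)$. Every option $(v',a)$ of this test has $a\notin L(v')$. Therefore
$$\frac1p\sum_l\sum_{(v',a)\in\Lambda(e,S)}\lambda_{eSl}(v',a)(1-\theta_{v'al})\;\ge\;1-\sum_{(v',a)\in\Lambda(e,S)}\bar\theta_{v'a}\;\ge\;\frac12 .$$

Let $h_l$ be the total weight of the paths $d_l\to c\to x\to o_l$. The tests just considered form a fraction at least $2^{-\sigma}/4$ of all tests, so the average of the $h_l$ is at least $2^{-\sigma-3}$. Each of these paths has density $f_1*f_1*f_1=t^2e^{-t}/2$, and all other paths contribute nonnegatively. This proves (ii). ■

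We can now prove the main result.

*Theorem 7:* For every $\varepsilon\in(0,1)$ there is a $\kappa_0$ such that the following holds for all integers $p\ge1$ and $\kappa\ge\kappa_0$. Unless P = NP, no polynomial-time algorithm finds $K\in\mathcal K$ with
$$J_2(K)\le(p\kappa)^{1-\varepsilon}J_2^\star$$
for every plant with $p$ disturbances, time-scale ratio at most $\kappa$, and $J_2^\star>0$. This remains true for plants in which:

- $z=(Wx,\rho u)$, with $W$ diagonal and positive definite and $\rho>0$;
- $\mathcal K$ is a bounded polytope on which the closed-loop eigenvalues are constant.

*Proof:* Use (5) with
$$N:=\lceil2/\varepsilon\rceil,\qquad T:=\frac\kappa{2\sigma+4},\qquad R:=4\sigma\big\lceil(p\kappa)^{1/(2N)}\big\rceil,$$
where $\kappa_0\ge2\sigma+4$. By (6), the time-scale ratio is at most $\kappa$.

Put $\rho:=1/(4(n+m)p\kappa)$. Let $W$ have the entry $1$ on the states $o_l$ and $\rho$ on all other states. The gains in Lemma 3 are nonnegative, so this choice of output does not change $\mathcal K$. The two structural properties follow from Lemma 3 and its proof. The slow chains give $G_{kl}\ge1/p$ for every gain, so $J_2^\star>0$ by Lemma 2.

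*Yes instances.* Take the gain of Lemma 6. Young's inequality gives $\int g_{kl}^2\le G_{kl}^2/(2T)$, so the outputs $o_k$ contribute at most $8\sigma^2R^2/T$. By Lemma 2, the other outputs contribute at most
$$\tfrac12\rho^2(n+m)p(4\sigma R)^2\le\sigma^2R^2/T.$$
Since $R\le8\sigma(p\kappa)^{1/(2N)}$,
$$J_2^\star\le\frac{9\sigma^2R^2}T\le576\,\sigma^4(2\sigma+4)\,\frac{(p\kappa)^{1/N}}\kappa.\tag{7}$$

*No instances.* In case (i) of Lemma 6, Lemma 2 gives
$$J_2(K)\ge\frac4{9\kappa}\cdot\frac1{16}\Big(\frac R{4\sigma}\Big)^{2N}\ge\frac p{36}.$$
In case (ii), the identity $\int_0^\infty(t^2e^{-t}/2)^2dt=3/16$ gives
$$J_2(K)\ge\frac3{16}\sum_lh_l^2\ge\frac3{16}\,4^{-\sigma-3}p.$$
Combining the two cases,
$$J_2^\star\ge4^{-\sigma-5}p.\tag{8}$$

The ratio of the bound in (8) to the bound in (7) is $c\,(p\kappa)^{1-1/N}$, where $c>0$ depends only on $\varepsilon$. Choose $\kappa_0$ so that also $c\,\kappa_0^{\varepsilon/2}>1$. The ratio then exceeds $(p\kappa)^{1-\varepsilon}$.

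An algorithm with the stated guarantee would thus return a gain of cost below $4^{-\sigma-5}p$ exactly on yes instances. The plant is constructed in time polynomial in $|\mathcal E|$, $p$, and $\log\kappa$. Lemma 5 completes the proof. ■

The parameters $p$ and $\kappa$ may also grow with the instance.

*Corollary 8:* Unless P = NP, problem (2) has no polynomial-time approximation within

(a) $n^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$, even if the time-scale ratio is bounded by a constant depending on $\varepsilon$;

(b) $2^{n^k}$, for any fixed integer $k\ge1$, even with a single disturbance.

*Proof:* For (a), run the reduction with $\varepsilon/2$, a fixed $\kappa\ge\kappa_0$, and $p=|\mathcal E|^{\lceil2/\varepsilon\rceil}$. By (6), $n=O(p^{1+\varepsilon/2})$, so $n^{1-\varepsilon}\le p^{1-\varepsilon/2}$ for large instances. For (b), note that $n$ does not depend on $\kappa$, and take $p=1$, $\varepsilon=1/2$, and $\kappa=4^{n^k}$. ■

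For a scalar positive system, the $\mathcal L_1$ norm of the impulse response and the $\mathcal H_\infty$ norm both equal the static gain, which can be minimized by linear programming. The same network shows that all intermediate exponents are hard.

*Corollary 9:* Fix $1<r<\infty$ and let $p=q=1$. Let $\|g\|$ be either the $\mathcal L_r$ norm of the closed-loop impulse response or the $\mathcal H_r$ norm of its transfer function. It is NP-hard to approximate $\inf_{K\in\mathcal K}\|g\|$ within any constant factor.

*Proof:* Put $\gamma:=1-1/r$ in the first case and $\gamma:=1/r$ in the second. Use (5) with $p=1$, $z=o_1$, $N=2$, and $R=\lceil T^{\gamma/2}\rceil$. The positive constants $c_i$ below depend only on $r$ and $\sigma$.

Scaling gives $\|f_T\|=c_1T^{-\gamma}$. For a yes instance, Lemma 6 therefore provides a gain with
$$\|g\|\le4\sigma R\|f_T\|\le c_2T^{-\gamma/2}.$$

Hölder's inequality, combined with Parseval's identity in the $\mathcal H_r$ case, gives
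$$\int_0^\infty g(t)e^{-t/b}dt\le c_3b^\gamma\|g\|\quad\text{for all }b>0.$$
Consider a no instance. In case (i) of Lemma 6, take $b=(2\sigma+4)T$. By (6) and Jensen's inequality, the left side is at least $e^{-1}G_{11}$, so $\|g\|\ge c_4R^2T^{-\gamma}\ge c_4$. In case (ii), take $b=1$. The left side is at least $h_1/8$, so $\|g\|\ge c_5$.

A sufficiently large constant $T$ produces any prescribed gap. ■

*Remark 2:* With output $z=o$, network (5) has the form studied in [7], except that the design variable acts on off-diagonal entries. It is constrained to a polytope on which the system remains positive. Bounds (7) and (8) hold for this output too. Hence the tractability of the diagonal problem does not extend even to operators in which each parameter acts on a single column, unless P = NP.

### C. Exact solution and convex reformulation

*Theorem 10:* Let $\mathcal Z$ be a nonempty subset of a unit cube defined by finitely many polynomial equations and nonstrict inequalities with rational coefficients. There is a plant with time-scale ratio at most $3$ for which $\mathcal K$ is a cube and the set of minimizers of (2) is homeomorphic to $\mathcal Z$. Moreover, given a plant and a rational $\gamma$, deciding whether some $K\in\mathcal K$ has $J_2(K)\le\gamma$ is $\exists\mathbb R$-complete.

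*Proof:* We allow $\mathcal Z$ to be empty during the construction. Introduce variables for monomials, for scaled slacks of inequalities, and for copies of variables. This replaces $\mathcal Z$ by a homeomorphic set in $[0,1]^k$ defined by $p$ equations. Each has one of two forms:

- $y_c=y_ay_b$, with $a,b,c$ distinct;
- $y_c=F(y_I)$, with $F$ affine and $c\notin I$.

Give equation $l$ its own parameter vector $\alpha_l$ in a unit cube, and define affine maps $\phi_l(\alpha_l)\in[0,1]^k$ and $\psi_l(\alpha_l)\in\mathbb R^k$ as follows. Unspecified entries are zero.

- For a product, let $\alpha_l=(\alpha,\alpha')$. On the coordinates $(a,b,c)$, set $\phi_l=(1,\alpha,1)$ and $\psi_l=(\alpha,\alpha',\alpha')$.
- For an affine equation, let $\alpha_l\in[0,1]^I$. Set $\phi_{li}=1$ for $i\in I\cup\{c\}$, $\psi_{li}=\alpha_{li}$ for $i\in I$, and $\psi_{lc}=F(\alpha_l)$.

Define the residuals $\Delta_{li}:=y_i\phi_{li}-\psi_{li}$. For $y\in[0,1]^k$, some $\alpha_l$ makes $\Delta_{l1},\dots,\Delta_{lk}$ vanish if and only if $y$ satisfies equation $l$. This $\alpha_l$ is unique and consists of coordinates of $y$.

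Choose a rational $H$ that bounds every $|\psi_{li}|$ on its cube. Build the following network, with all time constants equal to $1$:
$$w_l\Leftarrow d_l,\qquad x_i\Leftarrow\sum_l\phi_{li}w_l,\qquad x_i'\Leftarrow\sum_l(1-\phi_{li})w_l,\qquad x_i^\pm\Leftarrow\sum_l(H\mp\psi_{li})w_l,$$
$$z_i^\pm=(1\pm y_i)x_i+x_i'+x_i^\pm .$$
The parameter $\alpha_l$ multiplies only $w_l$, and $y_i$ multiplies only $x_i$. All weights are nonnegative on the whole parameter cube. By Lemma 3, $\mathcal K$ is this cube and the time-scale ratio is at most $3$.

The impulse response from $d_l$ to $z_i^\pm$ is $(1+H\pm\Delta_{li})\,te^{-t}$. Since $\int_0^\infty t^2e^{-2t}dt=1/4$,
$$J_2=\gamma_0+\frac12\sum_{l,i}\Delta_{li}^2,\qquad\gamma_0:=\frac{pk(1+H)^2}2 .$$
Thus $\{K\in\mathcal K:J_2(K)\le\gamma_0\}$ is homeomorphic to $\mathcal Z$. If $\mathcal Z\ne\emptyset$, it is the set of minimizers.

For quadratic equations, the construction takes polynomial time. Solvability of equations of the forms $x=1$, $x+y=z$, and $xy=1$ with variables in $[1/2,2]$ is $\exists\mathbb R$-complete [23]. Rescaling that interval to $[0,1]$ proves hardness.

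For membership in $\exists\mathbb R$, quantify over $K$, a vector $\xi>0$, and a matrix $X$. Require the sign conditions of $\mathcal K$, together with
$$M\xi>0,\qquad MX+XM^T=B_1B_1^T,\qquad\mathrm{trace}\big((C+DK)X(C+DK)^T\big)\le\gamma .$$
These conditions hold for some $\xi$ and $X$ exactly when $K\in\mathcal K$ and $J_2(K)\le\gamma$. ■

The $\mathcal H_\infty$ synthesis of [6] represents each strict sublevel set of $J_\infty$ as the image of a convex set under the continuous map $(P,Y)\mapsto YP^{-1}$. No such representation exists for $J_2$ in general, regardless of the number of auxiliary variables.

*Corollary 11:* For every $k\ge1$, there are a plant with $O(k)$ states and a number $\gamma$ such that $\{K\in\mathcal K:J_2(K)<\gamma\}$ has at least $2^k$ connected components. In particular, this set is not a continuous image of a convex set.

*Proof:* Apply the construction of Theorem 10 to the equations $y_i^2=y_i$, $i=1,\dots,k$. It uses $O(k)$ variables, equations, and parameters, and it produces exactly $2^k$ minimizers. Choose disjoint open neighborhoods of them. Since $\mathcal K$ is compact, the sublevel set lies in their union when $\gamma$ is slightly larger than $\gamma_0$. ■

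## IV. EXAMPLE

The conflict behind Theorem 7 is visible in a network with four states. Let $R\ge2$ and $T=R^4$, and consider
$$\begin{aligned}\dot x_1&=-x_1+d,&T\dot x_2&=-x_2+R\theta_1x_1,\\ \dot x_3&=-x_3+(1-\theta_1)x_1+x_2,\quad&T\dot x_4&=-x_4+R\theta_2x_3,\end{aligned}$$
with $z=(1-\theta_2)x_3+x_4$ and $\theta\in[0,1]^2$. Lemma 3 turns it into an instance of (2). Its transfer function is
$$\frac1{(s+1)^2}\prod_{i=1}^2\Big(1-\theta_i+\frac{R\theta_i}{Ts+1}\Big).$$

The $\mathcal H_\infty$ norm equals $\prod_i(1+(R-1)\theta_i)$. It is minimized at $\theta=(0,0)$, where $J_2=1/4$.

At $\theta=(1,0)$ and $\theta=(0,1)$, the response passes through exactly one slow state, and $J_2\le R^2/(2T)=1/(2R^2)$. The first slow state spreads the response over time. A second one would amplify it again while adding little spread.

Every path between these two designs meets the line $\theta_1=\theta_2$. On that line:

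- If $\theta_1\le1/2$, the fast path gives $J_2\ge1/64$.
- If $\theta_1\ge1/2$, the static gain is at least $R^2/4$. Lemma 2 with $\tau\le4T$ gives $J_2\ge1/144$.

For $R=100$, both designs cost at most $5\times10^{-5}$, while the $\mathcal H_\infty$ optimal design costs at least $5000$ times as much. Any continuous change from one to the other raises the cost by a factor of more than $100$ along the way.

## V. CONCLUDING REMARKS

We have shown that the tractability of positive state feedback for the $\mathcal L_1$ and $\mathcal H_\infty$ norms does not extend to the $\mathcal H_2$ norm. Static gain design approximates a nonzero optimal cost within $2p\kappa$. For large $\kappa$, the exponent of this factor cannot be lowered unless P = NP. The exact problem is $\exists\mathbb R$-complete and in general has no continuous convex reparameterization.

These are worst-case statements about closed loops that are positive in the plant coordinates. They leave room for tractable subclasses, such as those of [7]–[9]. They also do not cover dynamic controllers that are only required to make the input–output response nonnegative.
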